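# Exact Conservativeness and Optimality of Shape-Constrained Distributionally Robust Tail Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) bounds an extremal quantity by maximizing it over all tails that have a prescribed shape and agree with the information available up to a threshold $a$. Bai, Lam and Zhang (2023) found the limiting conservativeness of this bound for convex densities, with the information at $a$ known exactly. We find it for every order $D\ge2$ of monotonicity, and we include sampling error. For regularly varying tails and growing $D$, shape and data combine into an explicit *effective order* $d$. It lies within a factor of two of $\min\{D,(\log N)/\pi\}$, where $N$ is the expected number of exceedances of $a$. A DRO bound with finite-sample coverage asymptotically overestimates $\mathbb P(X>c\,a\,d)$ by at most a factor $\Theta_\alpha(c)$, an explicit series over the zeros of a Bessel function. At generalized Pareto tails, no valid confidence bound based on the same data achieves a smaller factor. At such tails, the relative error at a level $b$ can be made to vanish if and only if $b=o(a\min\{D,\log N\})$.

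## 1 Introduction

Risk assessment often requires the probability of a level beyond the range in which a distribution has been observed. The peaks-over-threshold method fits a generalized Pareto distribution (GPD) at a high threshold $a$ and relies on the fit remaining accurate further out. Lam and Mottet (2017) and Bai, Lam and Zhang (2023) replace this parametric assumption by an assumption on the shape of the tail, and report the worst case compatible with it. The resulting bound is valid whenever the shape assumption holds. Its usefulness depends on how loose it is.

Bai et al. (2023, Theorems 3.1–3.6) determine the looseness in one case. The density $f$ is convex beyond $a$, and $\bar F(a)=1-F(a)$, $f(a)$ and $f'(a)$ are known without error. For extreme value index $\xi\ge0$, their worst-case probability of exceeding $b$ asymptotically stays above
$$\Big(1-\frac1{2(1+\xi)}\Big)\bar F(a),\tag{1}$$
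however large $b$ is. We call such a limit the *floor* of the bound. At least half of the tail mass thus escapes to infinity, and the worst-case quantile is infinite at tail levels below the floor. Bai et al. also describe a tradeoff between conservativeness and variance, but their limit theorems do not include sampling error.

We remove both restrictions. First, we solve the problem for every order $D\ge2$ of monotonicity, convexity being the case $D=2$. If $2m\le D$ derivatives of $F$ are known at $a$, the constant in (1) becomes
$$\kappa=\binom Dm^{-1}\prod_{i=1}^m\frac{1+(D+1-i)\xi}{1+i\xi}.\tag{2}$$
For $m=\lfloor D/2\rfloor$ this tends to zero as $D$ grows, exponentially when $\xi=0$ and like $D^{-1/\xi}$ when $\xi>0$.

Second, since high derivatives are hard to estimate, we determine how much of this gain survives calibration from data. This is our main result, Theorem 4.2. For regularly varying tails it gives the conservativeness–variance tradeoff with its sharp constant, whatever the relative growth of $D$ and the sample size. The bound that attains it has finite-sample coverage and needs no density estimate, bandwidth or bootstrap. The matching lower bound holds at generalized Pareto tails and applies to every valid procedure, whether or not it is based on DRO.

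As in Section 3 of Bai et al. (2023), we study extrapolation: information is available up to $a$ and the target lies beyond it. Our optimality statements therefore concern procedures that use the observations below $a$ and the number of observations above it.

Section 2 sets up the optimization problem and reviews earlier work. Section 3 computes the conservativeness when the information at the threshold is exact. Section 4 adds sampling error, and Section 5 evaluates the formulas. All proofs are in the supplement.

## 2 Framework and Basic Statistical Guarantee

### 2.1 Shape Classes and Constraints

We write $F$ for the true distribution, $x_F$ for its right endpoint, and $\bar P(x)=P(X>x)$. For $D\ge2$, let $\mathscr P^D(a)$ consist of the distribution functions that, on $[a,\infty)$, are $D-1$ times differentiable and have a finite, monotone $D$-th right derivative. These classes shrink as $D$ grows. By Williamson's (1956) theorem, $P\in\mathscr P^D(a)$ if and only if
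$$\bar P(a+x)=\int(1-xt)_+^D\,\rho(dt),\qquad x\ge0,\tag{3}$$
for a finite *mixing measure* $\rho$ on $(0,\infty)$ with finite $D$-th moment. In that case
$$s_j(P,a):=(-1)^j\bar P^{(j)}_+(a)=\frac{D!}{(D-j)!}\int t^j\rho(dt),\qquad 0\le j\le D.\tag{4}$$
We also allow $\mathscr P^\infty(a)=\bigcap_D\mathscr P^D(a)$. For this class, Bernstein's theorem gives (3) with the kernel $e^{-xt}$.

Let $\bar F_n$ be the empirical survival function of an i.i.d. sample $X_1,\dots,X_n$ from $F$. Fix $\gamma\in(0,1)$ and deterministic points $a_0<a$, and put
$$N=n\bar F(a),\qquad K=n\bar F_n(a).$$
Our uncertainty set is
$$\mathscr U_n=\Big\{P\in\mathscr P^D(a_0):\ |\bar F_n(x)-\bar P(x)|\le\sqrt{2/(\gamma K)}\;\bar P(x)\ \text{ for }a_0\le x\le a\Big\},\tag{5}$$
where the inequality is omitted if $K\le2/\gamma$. Define
$$Z_n(b)=\sup_{P\in\mathscr U_n}\bar P(b),\qquad Q_n(p)=\sup_{P\in\mathscr U_n}\min\{q:\bar P(q)\le1-p\},$$
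with $\sup\emptyset=0$.

Since $\bar F_n$ is a step function, (5) amounts to finitely many rectangular constraints on expectations of indicators. For finite $D$, Theorem 2 of Mottet and Lam (2017) therefore turns $Z_n(b)$ into a moment problem.

**Proposition 2.1.** *Suppose $F\in\mathscr P^D(a_0)$.*

*(i) For every $n$, $\mathbb P(F\in\mathscr U_n)\ge1-\gamma$. Hence $Z_n(b)$ and $Q_n(p)$ are upper confidence bounds, simultaneously in $b$ and $p$.*

*(ii) Let $\mathscr N_n(A)$ be the set of $P\in\mathscr P^D(a_0)$ with $|\bar P/\bar F-1|\le AN^{-1/2}$ on $[a_0,a]$. If $D,a_0,a$ vary with $n$ and $N\to\infty$, then*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\mathbb P\big(\mathscr U_n\subset\mathscr N_n(A)\big)=1.$$

We compare $Z_n$ and $Q_n$ with all procedures that have the same information and the same guarantee. A statistic $T$ of $(\min(X_i,a))_{i\le n}$ is a *valid bound* for a functional $\psi$ if
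$$P^{\otimes n}\big(T\ge\psi(P)\big)\ge1-\gamma\qquad\text{for every }P\in\mathscr P^D(a_0).$$

### 2.2 Related Literature

The closest work is Bai et al. (2023), which builds on the convex problem of Lam and Mottet (2017). Mottet and Lam (2017) reduce problems over $\mathscr P^D(a)$ to moment problems for every $D$, in the spirit of Popescu (2005). Their concern is reformulation and computation, whereas ours is the size of the resulting bound.

Blanchet, He and Murthy (2020) and Deo (2025) instead use neighborhoods of a fitted extreme value model. Escobar-Bach and Van Keilegom (2019) use extreme value theory to extrapolate beyond a censoring point. These methods do not aim at coverage over a whole shape class.

The argument behind Theorem 3.1 is the classical Markov–Krein method of principal representations (Karlin and Studden, 1966). It also underlies the $s$-convex extrema of Denuit, Lefèvre and Shaked (1998) and Lefèvre and Loisel (2013), and Singh and Singh (2026) use it in another extrapolation problem. The polynomial (9) is, up to a change of variable, of Jacobi or Laguerre type. What Section 3 adds is the explicit extreme value limit.

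Brown and Grabovsky (2024) study extrapolation of completely monotone functions under deterministic noise. A logarithmic extrapolation range is known in the unseen species problem (Orlitsky, Suresh and Wu, 2016).

The proof of Theorem 4.2 borrows three ideas:

- duality between two-point lower bounds and linear procedures (Donoho and Liu, 1991; Polyanskiy and Wu, 2019);
- outer functions, as used in Kolmogorov–Wiener prediction (see Garnett, 1981, for the function theory);
- the optimal band-limited majorant of the Gaussian, found by Carneiro and Littmann (2017). The Bessel series in (12) is their extremal value.

To our knowledge, the effective order is new, as is the identification of that extremal value as the limit of valid tail extrapolation.

## 3 Conservativeness with Exact Boundary Information

Table 3.1 summarizes the floors obtained in this section and the next. When $\xi>0$ we write $\alpha=1/\xi$.

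**Table 3.1.** Floor of the bound, as a fraction of $\bar F(a)$. The last column is for generalized Pareto tails.

| | Convexity (Bai et al.) | Order $D$, $m=\lfloor D/2\rfloor$ | $D\to\infty$, calibrated from data |
|---|---|---|---|
| $\xi=0$ | $1/2$ | $\binom Dm^{-1}$ | not treated |
| $\xi>0$ | $1-\frac1{2(1+\xi)}$ | $\sim\Gamma(\alpha+1)(4/D)^\alpha$ | $\sim\Gamma(\alpha+1)(4/d)^\alpha$ |

### 3.1 Abstract Formulation

Fix integers $m\ge1$ and $D\ge2m$, and consider
$$\begin{aligned}z^*(a,b)=\sup_{P\in\mathscr P^D(a)}\ &\bar P(b)\\ \text{s.t. }\ &s_j(P,a)=s_j(F,a),\quad0\le j<2m,\\&s_{2m}(P,a)\le s_{2m}(F,a).\end{aligned}\tag{6}$$
Let $q^*(a,p)$ be the supremum of the $p$-quantile over the same feasible set. The case $D=2$, $m=1$ is the problem of Bai et al. (2023).

Suppose that $F\in\mathscr P^D(a)$ and that its mixing measure $\rho$ has at least $m+1$ support points. The $m$-point Gauss quadrature rule for $t\rho(dt)$ gives distinct nodes $t_i>0$ and weights $w_i>0$ with
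$$\sum_{i=1}^mw_it_i^j=\int t^j\rho(dt),\qquad1\le j\le2m.\tag{7}$$
Put $\kappa_a=\bar F(a)-\sum_iw_i$. By (4), all these numbers are determined by the inputs of (6).

**Theorem 3.1.** *Under these conditions $\kappa_a>0$, and for $b\ge a$,*
$$z^*(a,b)=\kappa_a+\sum_{i=1}^mw_i\big(1-(b-a)t_i\big)_+^D.$$
*Moreover, if $h:\mathbb R\to[0,1]$ is measurable and vanishes on $(-\infty,a]$, then $\mathbb E_P[h(X)]$ varies by at most $\kappa_a$ over the feasible set.*

The floor $\kappa_a$ therefore controls the error for every bounded tail objective, including interval probabilities.

### 3.2 Conservativeness for Tail Probabilities

Let $\bar G_\xi(x)=(1+\xi x)_+^{-1/\xi}$, with $\bar G_0(x)=e^{-x}$.

**Assumption 3.1.** $F\in\mathscr P^D(x_1)$ for some $x_1<x_F$, and $F$ lies in the maximum domain of attraction with index $\xi>-1/D$.

The second condition means that, for some positive function $u$,
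$$\frac{\bar F(a+xu(a))}{\bar F(a)}\to\bar G_\xi(x)\quad\text{as }a\uparrow x_F,\text{ whenever }1+\xi x>0\tag{8}$$
(de Haan and Ferreira, 2006, Theorem 1.1.6). If $x_F<\infty$, then (3) gives $\bar F(x)=O((x_F-x)^D)$, which forces $\xi\ge-1/D$. So only one borderline index is excluded.

Define
$$\Pi(t)=\sum_{j=0}^m\binom mj(-t)^j\prod_{i=1}^j\frac{D-m+1-i}{1+i\xi}.\tag{9}$$

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Then $\Pi$ has $m$ distinct positive roots $t_i^\circ$, and the system*
$$\sum_{i=1}^mw_i^\circ(t_i^\circ)^j=\prod_{l=0}^{j-1}\frac{1+l\xi}{D-l},\qquad1\le j\le m,$$
*has a unique solution, which is positive. With $\kappa$ as in (2), uniformly in $x\ge0$,*
$$\lim_{a\uparrow x_F}\frac{z^*(a,a+xu(a))}{\bar F(a)}=U(x):=\kappa+\sum_{i=1}^mw_i^\circ(1-xt_i^\circ)_+^D.$$
*Hence $z^*/\bar F$ at $a+xu(a)$ tends to $U(x)/\bar G_\xi(x)$ whenever $1+\xi x>0$. Furthermore,*
$$\max\{\kappa,\bar G_\xi(x)\}\le U(x)\le\kappa+\bar G_\xi(x).\tag{10}$$

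For $m=1$ the formula reads
$$U(x)=\frac{1+D\xi}{D(1+\xi)}+\frac{D-1}{D(1+\xi)}\Big(1-\frac{(1+\xi)x}{D-1}\Big)_+^D.$$
Taking $D=2$ recovers Theorems 3.3 and 3.4 of Bai et al. (2023). Their von Mises assumption is not needed, and $\xi<0$ is covered without a transformation involving $x_F$.

### 3.3 Conservativeness for Tail Quantiles

The function $U$ decreases strictly from $1$ until it reaches $\kappa$, so $U^{-1}$ is defined on $(\kappa,1)$.

**Theorem 3.3.** *Suppose Assumption 3.1 holds, and let $1-p=v\bar F(a)$ with $v\in(0,1)$ fixed. If $v<\kappa$, then $q^*(a,p)=\infty$ for $a$ near $x_F$. If $v>\kappa$, then*
$$\frac{q^*(a,p)-a}{u(a)}\to U^{-1}(v).$$
*If in addition $x_F=\infty$, the ratio of $q^*(a,p)$ to the true quantile tends to $v^\xi(1+\xi U^{-1}(v))$.*

### 3.4 Examples

**Example 3.1 (Pareto distribution).** Assumption 3.1 holds for every $D$. For $m=\lfloor D/2\rfloor$,
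$$\kappa=\binom{D+\alpha}D\Big/\left[\binom{m+\alpha}m\binom{D-m+\alpha}{D-m}\right]\sim\Gamma(\alpha+1)\Big(\frac4D\Big)^\alpha.$$
By (10), the limiting relative error vanishes as $D\to\infty$ if $b/a=o(D)$.

**Example 3.2 (Normal distribution).** Assumption 3.1 again holds for every $D$, now with $\xi=0$. With only the three inputs used by Bai et al., the floor is $1/D$. With $m=\lfloor D/2\rfloor$, (10) shows that $U(x)e^x$ tends to $1$ if $x-\log\binom Dm\to-\infty$, and to $\infty$ if this difference tends to $+\infty$.

## 4 The Conservativeness–Variance Tradeoff

We return to the calibrated set (5). The points $a_0,a,b$ now depend on $n$, and limits are taken as $n\to\infty$.

### 4.1 Fixed Order

At a fixed order, calibration costs nothing in the limit, and no valid procedure improves on Theorem 3.2.

**Theorem 4.1.** *Fix $2\le D<\infty$, put $m=\lfloor D/2\rfloor$, and suppose Assumption 3.1 holds. Suppose also that $F\in\mathscr P^D(a_0)$, $a\uparrow x_F$, $N\to\infty$ and $\liminf(a-a_0)/u(a)>0$. Let $b=a+xu(a)$ with $x\ge0$ fixed. Then, for every $\varepsilon>0$,*
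$$\mathbb P\big(Z_n(b)\le(U(x)+\varepsilon)\bar F(a)\big)\to1.$$
*Conversely, for all large $n$, every valid bound $T$ for $\bar P(b)$ satisfies $\mathbb P(T\ge z^*(a,b))\ge1-\gamma$.*

### 4.2 Growing Order

When $D$ grows, sampling error eventually limits the gain. Put $L=\frac12\log N$, and define $\lambda>0$ and the *effective order* $d$ by
$$\int_0^\lambda\arctan\frac Dr\,dr=L,\qquad d=\lambda\exp\Big(-\frac2\pi\int_0^\lambda\arctan\Big(\frac rD\Big)\frac{dr}r\Big).\tag{11}$$
For $D=\infty$ this gives $d=\lambda=(\log N)/\pi$.

**Proposition 4.1.** *For $N>1$,*
$$\tfrac12\min\Big\{D,\frac{\log N}\pi\Big\}\le d\le\min\Big\{D,\frac{\log N}\pi\Big\}.$$
*Moreover, $d\sim D$ if $D/\log N\to0$, and $d\sim(\log N)/\pi$ if $D/\log N\to\infty$.*

Let $j_{\alpha,1}<j_{\alpha,2}<\cdots$ be the positive zeros of the Bessel function $J_\alpha$. For $0<c<\infty$, define
$$\Psi_\alpha(c)=4^\alpha\Gamma(\alpha+1)+\frac4{\Gamma(\alpha)}\sum_{i\ge1}\frac{j_{\alpha,i}^{2\alpha-2}}{J_{\alpha-1}(j_{\alpha,i})^2}\,e^{-cj_{\alpha,i}^2},\qquad\Theta_\alpha(c)=c^\alpha\Psi_\alpha(c),\tag{12}$$
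and put $\Psi_\alpha(\infty)=4^\alpha\Gamma(\alpha+1)$. Lemma B.4 shows that $\Theta_\alpha>1$ and $\Theta_\alpha(0+)=1$.

**Assumption 4.1.** $\bar F$ is regularly varying with index $-\alpha<0$. The order $D=D_n\in\{2,3,\dots,\infty\}$, the threshold $a$ and the number $N$ all tend to infinity. Moreover, $F\in\mathscr P^D(a_0)$ with $0\le a_0=o(a)$.

There is no second-order condition and no restriction relating $D$ to $N$. A GPD with $\xi>0$ allows any $D_n\to\infty$, including $D_n=\infty$. Student and Fréchet distributions allow any $D_n$ that grows slowly enough, since each of their derivatives is eventually monotone.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, $b\ge a$, and $b/(ad)\to c\in[0,\infty]$. Let $\varepsilon>0$.*

*(i) If $c=0$, then $\mathbb P\big(Z_n(b)\le(1+\varepsilon)\bar F(b)\big)\to1$.*

*(ii) If $0<c\le\infty$, then $\mathbb P\big(Z_n(b)\le(\Psi_\alpha(c)+\varepsilon)\bar F(ad)\big)\to1$.*

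*(iii) Suppose that $0<c\le\infty$ and that, for some constants $C_0$ and $x_0$, $\bar F(x)=C_0(x-x_0)^{-\alpha}$ for $x\ge a_0$. Then every sequence of valid bounds $T_n$ for $\bar P(b)$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\big(T_n\ge(\Psi_\alpha(c)-\varepsilon)\bar F(ad)\big)\ge1-\gamma.$$

For $0<c<\infty$ we have $\Psi_\alpha(c)\bar F(ad)\sim\Theta_\alpha(c)\bar F(b)$. So the smallest limiting relative error achievable at a generalized Pareto tail is exactly $\Theta_\alpha(c)-1$, and $Z_n$ attains it without knowing $\alpha$. This error is zero precisely when $b=o(ad)$.

The function $\Psi_\alpha$ decreases continuously and strictly from $\infty$ to $\Psi_\alpha(\infty)$. Inverting it gives the result for quantiles.

**Corollary 4.1.** *Suppose Assumption 4.1 holds and $1-p\sim v\bar F(ad)$ with $0<v<\infty$.*

*(i) Let $v>4^\alpha\Gamma(\alpha+1)$ and $c=\Psi_\alpha^{-1}(v)$. Then $\mathbb P(Q_n(p)\le(c+\varepsilon)ad)\to1$ for every $\varepsilon>0$. For $F$ as in Theorem 4.2(iii), every valid bound for the $p$-quantile is at least $(c-\varepsilon)ad$ with probability at least $1-\gamma-o(1)$.*

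*(ii) Let $v<4^\alpha\Gamma(\alpha+1)$ and let $F$ be as in Theorem 4.2(iii). Then every valid bound for the $p$-quantile equals $+\infty$ with probability at least $1-\gamma-o(1)$.*

## 5 Numerical Values

Table 5.1 evaluates (2). The column $D=2$ is the floor found by Bai et al. (2023).

**Table 5.1.** The floor $\kappa$ for $m=D/2$.

| | $D=2$ | $D=4$ | $D=8$ | $D=16$ |
|---|---|---|---|---|
| $\xi=0$ | $1/2$ | $1/6$ | $1/70$ | $1/12870$ |
| $\xi=1/2$ | $2/3$ | $5/12$ | $1/5$ | $17/225$ |
| $\xi=1$ | $3/4$ | $5/9$ | $9/25$ | $17/81$ |

For $\alpha=1/2$ the Bessel zeros are the multiples of $\pi$, and Poisson summation gives
$$\Theta_{1/2}(c)=1+2\sum_{l\ge1}e^{-l^2/c}.$$
The unavoidable relative error is then about $3.7\%$ at $c=1/4$ and about $77\%$ at $c=1$.

The effective order grows slowly: for $N=10^6$ it is at most $4.4$. Theorem 4.2 is a limit on this logarithmic scale, and we do not claim that it is numerically accurate at moderate $N$. The coverage in Proposition 2.1 holds at every sample size.

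---

# Supplementary Material

Supplement A proves the results of the paper. Supplement B contains four lemmas, none of which depends on those proofs.

## A Proofs of Results

### A.1 Proof of Proposition 2.1

If $N=0$, then $K=0$ almost surely and (i) is trivial. Otherwise $\bar F_n(x)/\bar F(x)$, for $x\le a$, is a right-continuous martingale in $x$. It has mean one, and its variance at $a$ is at most $1/N$. By Doob's inequality, the event
$$\sup_{x\le a}\big|\bar F_n(x)/\bar F(x)-1\big|\le A_0N^{-1/2}\tag{A.1}$$
has probability at least $1-A_0^{-2}$.

For (i), take $A_0=\gamma^{-1/2}$. On (A.1) we have $K\le N+\sqrt{N/\gamma}$. If $K>2/\gamma$, this forces $N>1/\gamma$ and hence $K\le2N$. Then $(\gamma N)^{-1/2}\le\sqrt{2/(\gamma K)}$, so $F\in\mathscr U_n$.

For (ii), fix $A_0$. For large $N$, (A.1) gives $K\ge N/2$ and $\sqrt{2/(\gamma K)}\le2(\gamma N)^{-1/2}\le\frac12$. It follows that $\mathscr U_n\subset\mathscr N_n(2A_0+4\gamma^{-1/2})$. ∎

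### A.2 Proof of Theorem 3.1

The polynomial $1-\prod_i(1-t/t_i)^2$ has degree $2m$ and no constant term. Applying (7) to it gives
$$\kappa_a=\int\prod_{i=1}^m(1-t/t_i)^2\rho(dt)>0.$$

*Upper bound.* Fix $x>0$ and let $\phi(t)=(1-xt)_+^{D-1}$ on $\mathbb R$. Since $2m\le D$, we have $\phi^{(2m)}\ge0$ and $\phi^{(2m-1)}\le0$ as distributions. Convolution with a smooth, compactly supported probability density gives smooth functions $\phi_\epsilon$ with the same two properties, and $\phi_\epsilon\to\phi$ uniformly on $[0,\infty)$.

Let $H$ be the polynomial of degree at most $2m-1$ that matches $\phi_\epsilon$ and $\phi_\epsilon'$ at $t_1,\dots,t_m$. The Hermite remainder formula gives $H\le\phi_\epsilon$. The coefficient of $t^{2m-1}$ in $H$ is a divided difference of order $2m-1$, so it is nonpositive. If $\rho'$ is the mixing measure of a feasible $P$, the constraints and (7) yield
$$\int t\phi_\epsilon\,d\rho'\ge\int tH\,d\rho'\ge\int tH\,d\rho=\sum_iw_it_i\phi_\epsilon(t_i).$$

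Letting $\epsilon\to0$ shows that the density of $P$ at $a+x$ is at least $D\sum_iw_it_i(1-xt_i)_+^{D-1}$. This function of $x$ has integral $\sum_iw_i$. So on $(a,\infty)$, every feasible $P$ is the sum of one fixed measure and a nonnegative measure of mass $\kappa_a$. This proves the upper bound on $z^*$ and the assertion about $h$.

*Attainment.* Consider the equations
$$\sum_{i=0}^mw_it_i^j=\int t^jd\rho,\qquad0\le j\le2m,$$
in the unknowns $w_0,\dots,w_m,t_1,\dots,t_m$, with $t_0$ as a parameter. At $t_0=0$ they are solved by (7) and $w_0=\kappa_a$. The Jacobian there is nonsingular. Indeed, a left null vector would give a polynomial of degree at most $2m$ with a zero at $0$ and double zeros at $t_1,\dots,t_m$.

The implicit function theorem therefore gives nearby positive solutions for small $t_0>0$. They define feasible distributions $P_{t_0}$, which we take equal to $F$ on $(-\infty,a]$. As $t_0\to0$, $\bar P_{t_0}(b)$ tends to the claimed value. ∎

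### A.3 Proof of Theorem 3.2

Since $1+D\xi>0$, the GPD with survival function $\bar G_\xi$ belongs to $\mathscr P^D(0)$. It is not piecewise polynomial of degree at most $D$, so its mixing measure $\rho_\xi$ has infinite support. By (4),
$$\int t^jd\rho_\xi=\frac{(D-j)!}{D!}\prod_{i=0}^{j-1}(1+i\xi),\qquad0\le j\le D.$$

*The nodes.* For $1\le l\le m$, substitution in (9) gives
$$\int t^l\,\Pi\,d\rho_\xi=\frac{(D-m)!}{D!}\sum_{j=0}^m(-1)^j\binom mj\prod_{i=l}^{m-1}(D-j-i)\prod_{i=1}^{l-1}\big(1+(j+i)\xi\big).$$
This is an $m$-th difference of a polynomial in $j$ of degree at most $m-1$, so it vanishes. Thus $\Pi$ is the orthogonal polynomial of degree $m$ for $t\rho_\xi(dt)$. Its roots are the Gauss nodes, and the $w_i^\circ$ are the corresponding weights in (7).

*The floor.* Apply (7) to $1-\Pi$, and write $R(j)=\prod_{i=0}^{m-1}(D-j-i)$. Then
$$1-\sum_iw_i^\circ=\int\Pi\,d\rho_\xi=\frac{(D-m)!}{D!}\sum_{j=0}^m(-1)^j\binom mj\frac{R(j)}{1+j\xi}.$$
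If $\xi=0$, the sum is $m!$. If $\xi\ne0$, we may replace $R(j)$ by $R(-1/\xi)$, because this changes the fraction by a polynomial of degree $m-1$. The identity
$$\sum_{j=0}^m\binom mj\frac{(-1)^j}{1+j\xi}=\frac{m!\,\xi^m}{\prod_{i=1}^m(1+i\xi)}$$
then gives $1-\sum_iw_i^\circ=\kappa$. Theorem 3.1, applied to the GPD itself, now yields (10).

*The limit.* The Hankel matrices of $\rho_\xi$ and $t\rho_\xi$ that involve moments up to order $2m$ are positive definite. Hence any measure whose moments up to order $2m$ are close to those of $\rho_\xi$ has at least $m+1$ support points, and its Gauss nodes and weights are close to $t_i^\circ$ and $w_i^\circ$. With Theorem 3.1 this proves the following statement.

> **(C)** Let $P_n\in\mathscr P^D(a_n)$ and $u_n,\beta_n>0$. Suppose that $s_j(P_n,a_n)u_n^j/\beta_n\to\prod_{i=0}^{j-1}(1+i\xi)$ for $0\le j\le2m$. Then Theorem 3.1 applies to $P_n$ for large $n$. The resulting value $z^*(a_n,a_n+xu_n)/\beta_n$ tends to $U(x)$ uniformly in $x\ge0$.

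For small $\delta>0$, (8) gives $\bar F(a-\delta u(a))\to0$, so eventually $a-\delta u(a)>x_1$. Lemma B.1, applied to (8) on $(-\delta,\delta)$, verifies the hypothesis of (C) with $P_n=F$, $u_n=u(a_n)$ and $\beta_n=\bar F(a_n)$, along any sequence $a_n\uparrow x_F$. ∎

### A.4 Proof of Theorem 3.3

The $p$-quantile of $P$ exceeds $b$ exactly when $\bar P(b)>1-p$. Hence $q^*(a,p)>b$ exactly when $z^*(a,b)>1-p$. The first two assertions follow from the uniform convergence in Theorem 3.2.

If $x_F=\infty$, then $\xi\ge0$ and $u(a)/a\to\xi$ (de Haan and Ferreira, 2006, Theorem 1.2.5). By (8), the true quantile $q$ satisfies $(q-a)/u(a)\to\bar G_\xi^{-1}(v)$. Thus $q/a\to v^{-\xi}$, while $q^*/a\to1+\xi U^{-1}(v)$. ∎

### A.5 Proof of Theorem 4.1

By Proposition 2.1(ii), it suffices to bound $\limsup\bar P_n(b)/\bar F(a)$ for an arbitrary sequence $P_n\in\mathscr N_n(A)$ with $A$ fixed. Put $S_n(y)=\bar P_n(a+yu(a))/\bar F(a)$. For some $\delta>0$, we have $a-\delta u(a)\ge a_0$ eventually and $S_n\to\bar G_\xi$ on $(-\delta,0)$.

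Fix $\eta\in(0,\delta)$. By Lemma B.1, the derivatives of $S_n$ at $-\eta$ converge to those of $\bar G_\xi$, up to order $D$. Also,
$$\bar G_\xi\big(-\eta+(1-\xi\eta)y\big)=\bar G_\xi(-\eta)\,\bar G_\xi(y).$$
So (C) applies to $P_n$ at the threshold $a-\eta u(a)$, and gives
$$\limsup S_n(x)\le\bar G_\xi(-\eta)\,U\Big(\frac{x+\eta}{1-\xi\eta}\Big).$$
Letting $\eta\to0$ proves the first assertion.

For the converse, take $P_{t_0}$ from Section A.2. Its derivatives at $a$ agree with those of $F$ up to order $2m$. If $D=2m+1$, then (7) gives
$$\int t^Dd\rho-\sum_{i=1}^mw_it_i^D=\int t\prod_{i=1}^m(t-t_i)^2d\rho>0.$$
For either parity of $D$, therefore, $s_D(P_{t_0},a)\le s_D(F,a)$ when $t_0$ is small. The $D$-th derivative of $P_{t_0}$ is thus monotone across $a$, so $P_{t_0}\in\mathscr P^D(a_0)$.

The variable $\min(X,a)$ has the same law under $P_{t_0}$ and $F$. Validity gives $\mathbb P(T\ge\bar P_{t_0}(b))\ge1-\gamma$. Let $t_0\to0$. ∎

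### A.6 Proof of Proposition 4.1

We may assume $D<\infty$. The function $d$ is homogeneous of degree one in $(D,L)$. Differentiating (11) and using $L\le\pi\lambda/2$ gives
$$0<\frac{\partial\log d}{\partial L}=\frac2{\pi\lambda}\le\frac1L.$$
So $d$ increases in $L$ and $d/L$ decreases. As $L/D\to0$, we have $d/L\to2/\pi$. The identity $\arctan r+\arctan(1/r)=\pi/2$ gives
$$d=D\exp\Big(-\frac2\pi\int_0^{D/\lambda}\frac{\arctan r}r\,dr\Big),$$
so $d/D\to1$ as $L/D\to\infty$. This proves the upper bound and both asymptotic statements.

At $\lambda=D$ we have $d\ge e^{-2/\pi}D>D/2$ and $L\le\pi D/2$. By monotonicity, $d\ge D/2$ for larger $L$, and $d\ge L/\pi$ for smaller $L$. ∎

### A.7 Proof of Theorem 4.2(i) and (ii)

From here on, $C$ and $C'$ denote constants independent of $n$, and $n$ is large. Both $\lambda$ and $d$ tend to infinity. Put
$$k(v)=(1-v/D)_+^D,\qquad\hat k(s)=\int_0^\infty k(v)v^{s-1}dv,\qquad\sigma=\alpha+2,$$
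with $k(v)=e^{-v}$ if $D=\infty$. Then $0\le k(v)\le e^{-v}$, $k(v)\to e^{-v}$ locally uniformly, and $\hat k(s)\to\Gamma(s)$ for $\operatorname{Re}s>0$.

Let $\mathscr G$ be the class of functions
$$G(y)=\int_{-1}^1\cos(2r\sqrt y)\,\varphi(r)\,dr,\tag{A.2}$$
where $\varphi\in C^\infty(\mathbb R)$ is real, even and supported in $[-1,1]$. By the Paley–Wiener theorem, $G\in\mathscr G$ exactly when $G(\zeta^2)$ is an entire function of exponential type at most $2$ that is real and rapidly decreasing on $\mathbb R$.

The idea is that, on the scale $ad$, the data determine the integral of every $G\in\mathscr G$ against the mixing measure. The best majorant of the kernel then gives the bound.

Suppose $c<\infty$. Fix $c'>c$, $A>0$ and a sequence $P_n\in\mathscr N_n(A)$. We will show that
$$\limsup\bar P_n(b)/\bar F(b)\le\Theta_\alpha(c').\tag{A.3}$$

*Step 1: rescaling.* Let $h=(b-a_0)/c'$. Then $h\to\infty$, $a_0/h\to0$ and $h/d\le a-a_0$. By (3), there are finite measures $\rho_n$ and $\rho_n^0$ such that, for $v\ge0$,
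$$S_n(v):=\frac{\bar P_n(a_0+hv)}{\bar F(h)}=\int k(vy)\rho_n(dy),\qquad S_n^0(v):=\frac{\bar F(a_0+hv)}{\bar F(h)}=\int k(vy)\rho_n^0(dy).$$

Regular variation gives $S_n^0(v)\to v^{-\alpha}$ for $v>0$. We also have $S_n^0(v)\le Cv^{-\alpha-1}$ on $(0,1]$. This follows from Potter's bound when $hv$ exceeds a fixed constant, and from $1/\bar F(h)\le Ch^{\alpha+1}$ otherwise. Since $k(1/2)\ge1/2$,
$$\rho_n^0[0,R]\le2S_n^0\big(1/(2R)\big)\le CR^{\alpha+1},\qquad R\ge1.\tag{A.4}$$
Finally, $P_n\in\mathscr N_n(A)$ gives
$$|S_n(v)-S_n^0(v)|\le Ce^{-L}v^{-\alpha-1},\qquad0<v\le1/d.\tag{A.5}$$

*Step 2: using the data.* For $G\in\mathscr G$, take $\mu_n$ and $g_n$ from Lemma B.3. By Fubini's theorem and (A.5), for $R\ge1$,
$$\Big|\int g_n(y/R)\,(\rho_n-\rho_n^0)(dy)\Big|=\Big|\int_0^1(S_n-S_n^0)\Big(\frac x{Rd}\Big)\mu_n(x)\,dx\Big|\le\frac{CR^{\alpha+1}}{d^2}.\tag{A.6}$$

*Step 3: a growth bound.* Let $B_n=\sup_{R\ge1}R^{-\alpha-1}\rho_n[0,R]$, which is finite. Summing over dyadic intervals gives
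$$\int(1+y/R)^{-\sigma}\rho_n(dy)\le CB_nR^{\alpha+1},\qquad R\ge1.$$
By (A.4), the same bound holds for $\rho_n^0$ with a constant in place of $B_n$.

Let $\omega$ be the Fourier transform of an even, smooth, compactly supported probability density. For small $\delta$, the function $G(y)=2\omega(\delta\sqrt y)^2$ belongs to $\mathscr G$, is nonnegative, and is at least $1$ on $[0,1]$. Lemma B.3 and (A.6) give, uniformly in $R\ge1$,
$$\rho_n[0,R]\le\int G(y/R)\,\rho_n(dy)\le CR^{\alpha+1}+o(1)B_nR^{\alpha+1}.$$
Hence $B_n$ is bounded.

*Step 4: passing to the limit.* Take a subsequence along which the upper limit in (A.3) is attained and $\rho_n\to\rho$, $\rho_n^0\to\rho^0$ vaguely on $[0,\infty)$. The growth bounds let us pass to the limit for continuous integrands that converge locally uniformly and are bounded by $C(1+y)^{-\sigma}$.

In particular, $\int e^{-vy}d\rho^0=v^{-\alpha}$ for all $v>0$, so $\rho^0(dy)=y^{\alpha-1}dy/\Gamma(\alpha)$. Also,
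$$\frac{\bar P_n(b)}{\bar F(b)}=\frac{S_n(c')}{S_n^0(c')}\to(c')^\alpha\int e^{-c'y}\rho(dy).$$
By (A.6) with $R=1$,
$$\int G\,d\rho=\int G\,d\rho^0\qquad\text{for all }G\in\mathscr G.\tag{A.7}$$

*Step 5: the majorant.* Let $G_*$ be the minimizer in Lemma B.4 for $c'$. The function $(G_*(\zeta^2)-G_*(0))/\zeta^2$ is entire of exponential type and integrable on $\mathbb R$, hence bounded on $\mathbb R$. So $G_*$ grows at most linearly on $[0,\infty)$.

For $0<\vartheta<1$ and small $\delta$, it follows that $G_*(\vartheta y)\,\omega(\delta\sqrt y)^2\in\mathscr G$. We have $G_*(\vartheta y)\ge e^{-c'y}$ and $|\omega|\le1$, so (A.7) gives
$$\int e^{-c'y}\omega(\delta\sqrt y)^2\rho(dy)\le\int G_*(\vartheta y)\,\rho^0(dy)=\vartheta^{-\alpha}\Psi_\alpha(c').$$
Letting $\delta\to0$ and then $\vartheta\to1$ proves (A.3).

Now let $c'\downarrow c$ and apply Proposition 2.1(ii). For $c=0$, Lemma B.4(b) gives (i). For $0<c<\infty$, the relation $\bar F(b)\sim c^{-\alpha}\bar F(ad)$ gives (ii). For $c=\infty$, eventually $Z_n(b)\le Z_n(c'ad)$ for any fixed $c'$, and we let $c'\to\infty$. ∎

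### A.8 Proof of Theorem 4.2(iii)

We construct a distribution in $\mathscr P^D(a_0)$ that has a large tail at $b$ and cannot be distinguished from $F$. After an affine change of variable we may assume $\bar F(x)=x^{-\alpha}$ for $x\ge a_0$, with $a_0\ge1$. This preserves $c$ and changes $\bar F(ad)$ only by a factor $1+o(1)$. Put
$$c_n=\frac b{ad},\qquad\sigma_0=\frac\alpha4,\qquad r_n=d^{\sigma_0}e^{-L},\qquad\rho^0(dy)=\frac{y^{\alpha-1}}{\hat k(\alpha)}\,dy.$$
Then $\int k(vy)\rho^0(dy)=v^{-\alpha}$ for $v>0$.

Let $\mathscr D$ be the convex set of finite signed measures $\Delta$ with compact support in $(0,\infty)$ and $\rho^0+\Delta\ge0$. For $\Delta\in\mathscr D$, define
$$S_\Delta(v)=\int k(vy/d)\,\Delta(dy),\qquad\|\Delta\|^2=S_\Delta(1)^2+\int_0^1S_\Delta'(v)^2v^{\alpha+1}dv.$$
Let
$$V_n=\sup\Big\{\int k(c_ny)\,(\rho^0+\Delta)(dy):\ \Delta\in\mathscr D,\ \|\Delta\|<r_n\Big\}.$$

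Steps 1–3 show that $\liminf V_n\ge\Psi_\alpha(c)$. It suffices to consider a subsequence along which $V_n\to V<\infty$.

*Step 1: separation.* Let $\mathcal H=\mathbb R\oplus L^2((0,1),v^{\alpha+1}dv)$. As $\Delta$ ranges over $\mathscr D$, the points
$$\Big(\big(S_\Delta(1),-S_\Delta'\big),\ \int k(c_ny)\,(\rho^0+\Delta)(dy)\Big)$$
form a convex subset of $\mathcal H\times\mathbb R$. This set is disjoint from the open convex set $\{\|\cdot\|_{\mathcal H}<r_n\}\times(V_n,\infty)$, so a nonzero continuous linear functional separates the two. Its coefficient on the last coordinate is nonzero, because $0\in\mathscr D$ and the ball is a neighborhood of $0$.

After normalizing that coefficient, we obtain $\psi_0\in\mathbb R$ and a real function $\psi_1$ such that
$$c_n^{-\alpha}+\int\big(k(c_ny)-g_n(y)\big)\Delta(dy)\le V_n-r_n\|\psi\|\qquad\text{for all }\Delta\in\mathscr D,\tag{A.8}$$
where $\|\psi\|^2=\psi_0^2+\int_0^1\psi_1(v)^2v^{-\alpha-1}dv$ and
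$$g_n(y)=\psi_0\,k(y/d)-\int_0^1\psi_1(v)\,\frac yd\,k'(vy/d)\,dv.$$

The function $g_n$ is continuous on $[0,\infty)$. In (A.8), take first $\Delta=0$, then large point masses, and finally $-\rho^0$ restricted to compact sets that increase to $(0,\infty)$. This gives
$$\|\psi\|\le V_n/r_n,\qquad g_n(y)\ge k(c_ny)\ \text{ for }y\ge0,\qquad\int g_n\,d\rho^0\le V_n.\tag{A.9}$$

*Step 2: two bounds on a Mellin transform.* Define
$$M(s)=\psi_0+s\int_0^1\psi_1(v)v^{-s-1}dv,$$
which is analytic for $\operatorname{Re}s<\alpha/2$. The Cauchy–Schwarz inequality and (A.9) give
$$d^{\sigma_0}|M(s)|\le C(1+|s|)e^L,\qquad\operatorname{Re}s\le\sigma_0.$$

On the line $s=\sigma_0+i\tau$, Fubini's theorem gives the absolutely convergent identity
$$\int_0^\infty g_n(y)y^{s-1}dy=d^s\,\hat k(s)M(s).$$
Put $B_n=\int_0^\infty g_n(y)y^{\sigma_0-1}dy<\infty$, and let $\ell,\Phi,\Lambda$ be as in Lemma B.2. Since $g_n\ge0$, Lemma B.2(c) gives
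$$d^{\sigma_0}|M(\sigma_0+i\tau)|\le B_n(2+|\tau|)^Ce^{\ell(\tau)}.$$

Consequently, for a large enough constant $C'$, the function
$$f(z)=\frac{d^{\sigma_0}M(\sigma_0-z)}{C'(1+B_n)(2+z)^{C'}}$$
is bounded and analytic on $\operatorname{Re}z\ge0$, and satisfies $\log|f(i\tau)|\le\min\{\ell(\tau),L\}$. For a bounded analytic function, $\log|f|$ is at most the Poisson integral of its boundary values (Garnett, 1981, Chapter II). So Lemma B.2(a) gives $\log|f|\le\operatorname{Re}\Phi$.

Write $\nu_{n,j}=d^{-j}M(-j)$ and take $z=\sigma_0+j$. Then
$$|\nu_{n,j}|\le C(1+B_n)(2+j)^{C}e^{\Lambda(\sigma_0+j)},\qquad j\ge0.\tag{A.10}$$

*Step 3: the limiting majorant.* Expanding $k$ in powers gives, for $0\le y\le Dd$,
$$g_n(y)=\sum_{j\ge0}e_j\,\nu_{n,j}\frac{(-y)^j}{j!},\qquad e_j=\prod_{i=0}^{j-1}(1-i/D)_+\in[0,1].\tag{A.11}$$
By Lemma B.2(b), $e^{\Lambda(\sigma_0+j)}\le Ce^j$. So (A.10) and (A.11) give $g_n\le C(1+B_n)$ on $[0,1]$.

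Split the integral defining $B_n$ at $y_0\in(0,1)$, and use (A.9) on $(y_0,\infty)$. This gives
$$B_n\le C(1+B_n)y_0^{\sigma_0}+Cy_0^{\sigma_0-\alpha}.$$
Choosing $y_0$ small shows that $B_n$ is bounded.

Pass to a further subsequence along which $\nu_{n,j}\to\nu_j$ for every $j$. By dominated convergence in (A.11), $g_n$ converges locally uniformly to
$$G(y)=\sum_{j\ge0}\nu_j\frac{(-y)^j}{j!}.$$
Lemma B.2(b) gives $e^{\Lambda(z)}\to(e/z)^z$. So (A.10) and Stirling's formula yield $|\nu_j|\le C(2+j)^C/j!$. Since $(j!)^{-2}\le4^j/(2j)!$, the entire function $G(\zeta^2)$ has exponential type at most $2$.

By (A.9), $G$ belongs to the class $\mathscr M_c$ of Lemma B.4. That lemma and Fatou's lemma give $\Psi_\alpha(c)\le I(G)\le V$, as required.

*Step 4: the alternative.* Choose $\Delta\in\mathscr D$ with $\|\Delta\|<r_n$ and
$$\int k(c_ny)\,(\rho^0+\Delta)(dy)\ge\Psi_\alpha(c)-\varepsilon/2.$$
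Consider the finite measure that equals $F$ on $(-\infty,a_0]$ and, for $x\ge a_0$, gives $(x,\infty)$ the mass
$$\bar F(ad)\int k\Big(\frac{xy}{ad}\Big)(\rho^0+\Delta)(dy)=\bar F(x)+\bar F(a)d^{-\alpha}S_\Delta(x/a).$$
Let $P_n$ be its normalization. Since $\rho^0+\Delta\ge0$, we have $P_n\in\mathscr P^D(a_0)$.

The likelihood ratio of $\min(X,a)$ under $P_n$ relative to $F$ is $(1+\eta)/(1+\mathbb E_F\eta)$, where
$$\eta(x)=\begin{cases}0,&x\le a_0,\\-\alpha^{-1}d^{-\alpha}(x/a)^{\alpha+1}S_\Delta'(x/a),&a_0<x<a,\\d^{-\alpha}S_\Delta(1),&x=a.\end{cases}$$
Therefore
$$n\,\mathbb E_F\eta^2\le CNd^{-2\alpha}r_n^2=Cd^{-3\alpha/2}\to0.$$

The chi-square divergence for one observation is thus $o(1/n)$. So the total variation distance between the two laws of $(\min(X_i,a))_{i\le n}$ tends to zero. The normalizing constant tends to one, so
$$\bar P_n(b)\ge(\Psi_\alpha(c)-\varepsilon)\bar F(ad)$$
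for large $n$. A valid bound is at least $\bar P_n(b)$ with probability at least $1-\gamma$ under $P_n$, and hence with probability at least $1-\gamma-o(1)$ under $F$. ∎

### A.9 Proof of Corollary 4.1

For (i), we may assume $\varepsilon<c$. Since $\Psi_\alpha(c+\varepsilon)<v$, Theorem 4.2(ii) gives $Z_n((c+\varepsilon)ad)\le1-p$ with probability tending to one. On this event $Q_n(p)\le(c+\varepsilon)ad$.

For the lower bounds, let $b/(ad)\to c''\in(0,\infty]$ with $\Psi_\alpha(c'')>v$. The distribution $P_n$ of Section A.8 can be chosen with $\bar P_n(b)>1-p$, so its $p$-quantile exceeds $b$. Every valid quantile bound $T_n$ therefore satisfies
$$\mathbb P(T_n>b)\ge1-\gamma-o(1).$$
For (i), take $b=(c-\varepsilon)ad$. For (ii), take $b\ge nad$ so large that $\mathbb P(b<T_n<\infty)\le1/n$. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *Let $D<\infty$, and let $S_n\to S$ pointwise on an open interval, with $S$ smooth. Suppose $(-1)^jS_n^{(j)}$ is convex for $0\le j<D$. Then $S_n^{(j)}\to S^{(j)}$ pointwise for $j\le D$, with the right derivative used when $j=D$.*

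*Proof.* If convex functions converge pointwise to a differentiable function, then their right derivatives converge, because they lie between backward and forward difference quotients. Apply this successively to $(-1)^jS_n^{(j)}$ for $j=0,\dots,D-1$. ∎

The remaining lemmas use the notation $k,\hat k,\sigma,\mathscr G$ from the start of Section A.7, and $e_j$ from (A.11). We assume that $D,\lambda\to\infty$.

**Lemma B.2.** *For $\tau\in\mathbb R$ and $\operatorname{Re}z>0$, define*
$$\ell(\tau)=\int_0^{|\tau|}\arctan\frac Dr\,dr,\qquad\Phi(z)=\frac2\pi\int_0^\lambda\arctan\frac Dr\,\arctan\frac zr\,dr,\qquad\Lambda(z)=\Phi(z)-z\log d.$$

*(a) $\Phi$ is analytic, and $\operatorname{Re}\Phi$ is the Poisson integral of $\min\{\ell,L\}$. Moreover, $\operatorname{Re}\Phi\le L$ and $\operatorname{Re}\Phi(y+i\tau)\le\Phi(y)+\ell(\tau)$ for $y>0$.*

*(b) If $\lambda\ge1$, then $\Lambda(y)\le\pi/2+y$ for $y>0$. For fixed $z$, $\Lambda(z)\to z-z\log z$.*

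*(c) For fixed $x>0$, uniformly in $D$ and $\tau$,*
$$\big|\log|\hat k(x+i\tau)|+\ell(\tau)\big|\le C\log(2+|\tau|).$$

*Proof.* (a) In the right half-plane, $\frac2\pi\operatorname{Re}\arctan(z/r)$ is the bounded harmonic function with boundary values $\mathbb I(|\tau|>r)$. Integrating it against $\arctan(D/r)\,dr$ over $(0,\lambda)$ gives the Poisson representation, and hence $\operatorname{Re}\Phi\le L$.

The function $\min\{\ell,L\}$ is even, vanishes at $0$, and is concave and nondecreasing on $[0,\infty)$. It is therefore subadditive on $\mathbb R$, which gives the last inequality.

(b) Put $\theta(r)=\frac2\pi\arctan(D/r)\,\mathbb I(r\le\lambda)$. Then (11) reads
$$\log d=\int_0^\infty\big(\theta(r)-\mathbb I(r\le1)\big)\frac{dr}r,$$
so
$$\Lambda(z)=\int_0^1\Big(\theta(r)\arctan\frac zr+\frac{z(1-\theta(r))}r\Big)dr+\int_1^\infty\theta(r)\Big(\arctan\frac zr-\frac zr\Big)dr.$$
On $(0,1]$ we have $0\le1-\theta(r)\le r/D$. For $z=y>0$ the second integral is nonpositive. This gives the inequality.

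Since $\theta\to1$ pointwise, dominated convergence gives a limit that is analytic in $z$. For $z=y>0$ this limit equals
$$\lim_{R\to\infty}\Big(R\arctan\frac yR+\frac y2\log\Big(1+\frac{R^2}{y^2}\Big)-y\log R\Big)=y-y\log y.$$

(c) For finite $D$, we have $\hat k(s)=D^sD!/\prod_{j=0}^D(s+j)$. With $\chi(v)=\frac12\log(1+\tau^2/v^2)$, this gives
$$\log|\hat k(x+i\tau)|=\log\hat k(x)-\sum_{j=0}^D\chi(x+j).$$
Differentiation in $\tau$ shows that $\ell(\tau)=\int_0^D\chi(v)\,dv$. Since $\chi$ is nonnegative and decreasing,
$$\ell(\tau)-\int_0^x\chi(v)\,dv\le\sum_{j=0}^D\chi(x+j)\le\ell(\tau)+\chi(x).$$
Both error terms are $O(\log(2+|\tau|))$, and $\log\hat k(x)$ is bounded in $D$. The case $D=\infty$ follows by taking the limit. ∎

**Lemma B.3.** *For every $G\in\mathscr G$ there are real functions $\mu_n$ on $(0,1]$ with*
$$|\mu_n(x)|\le Ce^Ld^{-\sigma-1}x^{\sigma-1},$$
*such that $g_n(y)=\int_0^1k(xy/d)\mu_n(x)\,dx$ satisfies*
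$$\sup_{y\ge0}\,(1+y)^\sigma|g_n(y)-G(y)|\to0.$$

*Proof.* *The Mellin transform of $G$.* For $0<\operatorname{Re}s<\frac12$, the Fourier transform of $|\zeta|^{2s-1}$ at frequency $2r$ is $\sqrt\pi\,\Gamma(s)|r|^{-2s}/\Gamma(\frac12-s)$. Let $\varphi$ be as in (A.2), and put $\varphi_1(v)=\varphi(\sqrt v)$. Then
$$\int_0^\infty G(y)y^{s-1}dy=\Gamma(s)Y(s),\qquad Y(s)=\frac{\sqrt\pi}{\Gamma(\frac12-s)}\int_0^1v^{-s-1/2}\varphi_1(v)\,dv.\tag{B.1}$$

Because $\varphi$ is smooth and even, $\varphi_1$ is smooth on $[0,\infty)$. Integrating by parts $l$ times gives
$$Y(s)=\frac{(-1)^l\sqrt\pi}{\Gamma(l+\frac12-s)}\int_0^1v^{l-s-1/2}\varphi_1^{(l)}(v)\,dv.$$
Hence $Y$ extends to an entire function, and the first identity in (B.1) extends to $\operatorname{Re}s>0$. Expanding the cosine in (A.2) shows that $G(y)=\sum_jY(-j)(-y)^j/j!$.

Write $z=\sigma+1-s$ and $W(s)=Y(s)(z/e)^z$. If $\operatorname{Re}s\le\sigma$ and $l\ge\sigma+1$, the last integral is bounded in $s$. Stirling's formula then gives $|W(s)|\le C_l|z|^{\sigma+1-l}$. Thus $W$ decays faster than any power of $|z|$ in the half-plane $\operatorname{Re}s\le\sigma$.

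*Construction.* Define
$$M_n(s)=d^{-\sigma-1}e^{\Phi(z)}W(s),\qquad\mu_n(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma'}M_n(s)x^{s-1}ds\quad(x>0).$$
By Cauchy's theorem, $\mu_n$ does not depend on $\sigma'\le\sigma$. It is real by conjugate symmetry. Since $\operatorname{Re}\Phi\le L$,
$$|\mu_n(x)|\le Ce^Ld^{-\sigma-1}x^{\sigma'-1},$$
with $C$ independent of $\sigma'$.

Taking $\sigma'=\sigma$ gives the stated bound. Letting $\sigma'\to-\infty$ shows that $\mu_n(x)=0$ for $x>1$. Fourier inversion then gives $M_n(s)=\int_0^1x^{-s}\mu_n(x)\,dx$ for $\operatorname{Re}s<\sigma$.

*Large $y$.* By Fubini's theorem, for $y>0$,
$$g_n(y)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}\hat k(s)\,e^{\Lambda(z)}W(s)\,y^{-s}ds.$$
On the line $s=\sigma+i\tau$ we have $\operatorname{Re}z=1$, and Lemma B.2 gives
$$|\hat k(s)e^{\Lambda(z)}|\le(2+|\tau|)^Ce^{\Lambda(1)}\le C(2+|\tau|)^C.$$
Also, $\hat k(s)e^{\Lambda(z)}W(s)\to\Gamma(s)Y(s)$ pointwise. By dominated convergence this holds in $L^1$ of the line. Mellin inversion of (B.1) therefore gives $\sup_{y>0}y^\sigma|g_n(y)-G(y)|\to0$.

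*Small $y$.* For $0\le y\le1$, expanding $k$ gives
$$g_n(y)=\sum_{j\ge0}e_j\,d^{-j}M_n(-j)\frac{(-y)^j}{j!}.$$
Here $e_j\to1$, and $d^{-j}M_n(-j)=e^{\Lambda(\sigma+1+j)}W(-j)$. By Lemma B.2(b), this coefficient is bounded by $Ce^j$ and tends to $Y(-j)$. So $g_n\to G$ uniformly on $[0,1]$. ∎

For $0<c\le\infty$, let $\mathscr M_c$ be the class of real entire functions $G$ such that $G(\zeta^2)$ has exponential type at most $2$ and $G(y)\ge e^{-cy}$ for $y\ge0$. When $c=\infty$, we read $e^{-cy}$ as $\mathbb I(y=0)$. Put
$$I(G)=\frac1{\Gamma(\alpha)}\int_0^\infty G(y)y^{\alpha-1}dy.$$

**Lemma B.4.** *(a) $I(G)\ge\Psi_\alpha(c)$ for every $G\in\mathscr M_c$. If $c<\infty$, equality holds for some $G\in\mathscr M_c$.*

*(b) $\Theta_\alpha(c)>1$ for $0<c<\infty$, and $\Theta_\alpha(c)\to1$ as $c\to0$.*

*Proof.* We use the following result of Carneiro and Littmann (2017). For $\nu>-1$, put
$$A_\nu(\zeta)=\Gamma(\nu+1)(\zeta/2)^{-\nu}J_\nu(\zeta),\qquad B_\nu(\zeta)=\Gamma(\nu+1)(\zeta/2)^{-\nu}J_{\nu+1}(\zeta).$$
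Let $0<c<\infty$. Among real entire functions $\mathcal M$ of exponential type at most $2$ with $\mathcal M(\zeta)\ge e^{-c\zeta^2}$ on $\mathbb R$, the minimum of $\int_{\mathbb R}\mathcal M(\zeta)|\zeta|^{2\nu+1}d\zeta$ is attained, and equals
$$\sum_{B_\nu(\zeta)=0}\frac{2^{2\nu+1}\Gamma(\nu+1)^2\,e^{-c\zeta^2}}{B_\nu'(\zeta)A_\nu(\zeta)}.$$

Take $\nu=\alpha-1$. The denominator is $1/(2\alpha)$ at $\zeta=0$ and $A_\nu(\zeta)^2$ at $\zeta=\pm j_{\alpha,i}$. The sum is therefore $\Gamma(\alpha)\Psi_\alpha(c)$. The even part of a minimizer is also a minimizer, and it has the form $G(\zeta^2)$. Substituting $y=\zeta^2$ proves (a) for $c<\infty$.

Fix an integer $l>\alpha$, and define $G_0$ by
$$G_0(\zeta^2)=\Big(\frac{\zeta/l-\sin(\zeta/l)}{(\zeta/l)^3}\Big)^l.$$
This function has exponential type $1$. On $[0,\infty)$, $G_0(y)$ lies between two positive multiples of $(1+y)^{-l}$, so $I(G_0)<\infty$.

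If $G\in\mathscr M_\infty$ and $\delta>0$, then $(1+\delta)G+\delta G_0\in\mathscr M_{c'}$ for all large finite $c'$. Hence
$$(1+\delta)I(G)+\delta I(G_0)\ge\Psi_\alpha(c')\ge\Psi_\alpha(\infty).$$
Letting $\delta\to0$ completes (a).

For (b), note that the function $e^{-cy}$ has $I=c^{-\alpha}$. The minimizer dominates it and differs from it, because a Gaussian is not of exponential type. So $\Theta_\alpha(c)>1$.

Finally, fix $\delta>0$. Smoothly truncating the Fourier transform of $e^{-\zeta^2}$ gives an even function $G_1(\zeta^2)$ of finite exponential type with $|G_1(y)-e^{-y}|\le\delta G_0(y)$ for $y\ge0$. For small $c$, the function $y\mapsto(G_1+\delta G_0)(cy)$ belongs to $\mathscr M_c$. Part (a) then gives $\Theta_\alpha(c)\le1+2\delta I(G_0)$. Since $\delta$ is arbitrary, $\Theta_\alpha(0+)=1$. ∎
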